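\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}

\title{How accurate must a unitary design be to guarantee optimal quantum expanders?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lancien proved that $d\geq\mathrm{poly}(\log n)$ independent samples from an exact $2k$-design on $U(n)$ typically form a $k$-copy tensor product expander with the optimal parameter $(2+o(1))/\sqrt d$. We study how far exactness can be relaxed, for fixed $k$, when the error $\eps$ is measured in the operator norm of the moment operator. For $\eps\to0$ with $\eps=n^{-o(1)}$, we construct an $\eps$-approximate design of all orders in which every choice of $d\gg(\log n)^2$ elements has parameter at least $(\sqrt2-o(1))\sqrt{\log n/(d\log(1/\eps))}$. Samples from any $\eps$-approximate $2k$-design typically achieve this bound, up to a factor $\sqrt{2k}$ and an additive $\eps$. We also show that the constant $2$ can fail at $\eps=O(\log n/\sqrt n)$, for $d\to\infty$ with $d=n^{o(1)}$. It is guaranteed when $\eps\leq n^{-\alpha}$ for a fixed $\alpha>k$ and $(\log n)^2\ll d\ll\eps^{-2}$.
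\end{abstract}

\maketitle

\section{Preliminary facts and tools}

\subsection{Brief reminder on approximate designs and tensor product expanders}

We write $\|\cdot\|_p$ for Schatten norms, $|v|$ for the Euclidean norm, $e_1,\ldots,e_n$ for the canonical basis of $\C^n$ and $[m]=\{1,\ldots,m\}$. Logarithms are natural. In asymptotic statements $n\to\infty$, the parameters $d,\eps$ may depend on $n$, and $a\ll b$ means $a=o(b)$.

Consider the representation $\rho_t(U)=U^{\otimes t}\otimes\overline U^{\otimes t}$ of $U(n)$. Let $P^{(t)}_\mu$ be its average under a probability measure $\mu$, and $P^{(t)}$ its Haar average.

\begin{definition}[Approximate design]
The measure $\mu$ is an $\eps$-approximate $t$-design if $\|P^{(t)}_\mu-P^{(t)}\|_\infty\leq\eps$.
\end{definition}

This is the only notion of approximation used below. It is equivalent to asking that $\|\E_\mu\pi(U)\|_\infty\leq\eps$ for every non-trivial irreducible component $\pi$ of $\rho_t$. Since $\rho_{t'}$ is contained in $\rho_t$ for $t'\leq t$, the property passes to lower orders.

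To $U_1,\ldots,U_d\in U(n)$ we associate the channel $\Phi^{(k)}$ with Kraus operators $U_s^{\otimes k}/\sqrt d$. With $\Pi^{(k)}$ the $k$-copy Haar twirl, its parameter as a tensor product expander \cite{HH} is
\[ \Delta_k:=\big\|\Phi^{(k)}-\Pi^{(k)}\big\|_{2\to2}=\Big\|\frac1d\sum_{s=1}^d\rho_k(U_s)-P^{(k)}\Big\|_\infty . \]
The inclusion of $\rho_1$ in $\rho_k$ gives $\Delta_k\geq\Delta_1$. Following \cite{Lan}, we call the expander optimal if $\Delta_k\leq(2+o(1))/\sqrt d$, the value that Haar distributed unitaries achieve \cite{Has,Lan}.

\subsection{Presentation of the problem and main results}

Lancien \cite{Lan} showed that $d\geq(\log n)^{4+\delta}$ independent samples from an exact $2k$-design form an optimal expander with high probability. Random circuits only provide approximate designs, and \cite[Section 4]{Lan} asks what survives for those. The argument outlined there gives $\Delta_k=O(1/\sqrt d)$ for the usual range $d\ll n^{2k}$, provided $\eps\ll n^{-2k}(\log n)^{-3}$. For larger $\eps$, the matrix Bernstein argument of Fukuda \cite{Fuk} gives $\Delta_k\leq\eps+O(\sqrt{k\log n/d})$.

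The factor $n^{-2k}$ comes from a crude comparison of norms. The bias of the sample is only $\eps$, so one might hope that $\eps\ll1/\sqrt d$ is enough, perhaps after raising the order of the design. We show that this is false, and we determine the loss. Throughout, $k$ is fixed.

\emph{Subpolynomial accuracy.} Let $\eps\to0$, $\eps=n^{-o(1)}$ and $d\gg(\log n)^2$. Theorem \ref{th:ball} provides a measure that is an $\eps$-approximate design of every order and for which
\[ \Delta_k\geq(\sqrt2-o(1))\sqrt{\frac{\log n}{d\log(1/\eps)}} . \]
This holds for every choice of $U_1,\ldots,U_d$ in its support, so no selection rule avoids the loss. Conversely, by Corollary \ref{cor:upper}, independent samples from any $\eps$-approximate $2k$-design satisfy with high probability
\[ \Delta_k\leq\eps+(2\sqrt k+o(1))\sqrt{\frac{\log n}{d\log(1/\eps)}} . \]

\emph{Polynomial accuracy.} In the range $(\log n)^2\ll d\leq\eps^{-2}$, the order $1/\sqrt d$ is guaranteed if and only if $\eps\leq n^{-\Omega(1)}$ (Corollary \ref{cor:iff}). The constant $2$ needs more. For each fixed order, Theorem \ref{th:sqrt} gives a design with error $O(\log n/\sqrt n)$ in which any $d$ elements have
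\[ \Delta_k\geq\frac{\sqrt{2+\sqrt5}-o(1)}{\sqrt d},\qquad \sqrt{2+\sqrt5}=2.058\ldots, \]
whenever $d\to\infty$ and $d=n^{o(1)}$. On the other hand, if $\eps\leq n^{-\alpha}$ for a fixed $\alpha>k$ and $(\log n)^2\ll d\ll\eps^{-2}$, then Corollary \ref{cor:upper} gives optimal expanders. Thus the exponent $2k$ of \cite{Lan} can be lowered to any number above $k$, and to no number below $1/2$.

An earlier obstruction to sampling is due to Lovett, Moore and Russell \cite{LMR}. They exhibit irreducible representations of finite groups $G$ that need $\Omega(\log\log|G|)$ random elements to have any gap. Closer to our setting is \cite[Section 8]{BBvH}, which shows that a small weak variance does not remove the dimensional factor from the non-commutative Khintchine inequality. Neither concerns approximate designs of high order.

\subsection{Proof strategy and main technical tools}

For the lower bounds, we make the unitaries act on a small subspace as the commuting generators of a hypercube act on a Hamming ball. Elsewhere they are as random as possible. A ball of radius $r$ in dimension $M\gg r$ has normalized spectral radius of order $\sqrt{r/M}$. Keeping only $d$ generators leaves a ball of the same radius in dimension $d$, so the factor $\sqrt r$ survives sampling. Planting a subgraph in an expander is a classical device \cite{Kah}, and the spectral radius of Hamming balls is well known \cite{FT}.

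To verify the design property we use the Casimir operator, in the spirit of \cite{BCLM}. We also adapt to matrices the entropy proof of concentration for read-$k$ families \cite{GLSS}. This needs two standard facts on the quantum relative entropy $D$ \cite[Chapter 5]{Wat}: it is jointly convex, and $\|\sigma-\sigma'\|_1^2\leq2D(\sigma\|\sigma')$ for all states $\sigma,\sigma'$ (Pinsker's inequality).

For the upper bound, we view a random matrix as a multiplication operator and restrict it to functions of low degree. This is the Fock space method of \cite{BKNPW}, written for a product measure. It reduces the problem to the norm of a sum of projections. The theory of intrinsic freeness \cite{Tro,BBvH,BvH}, on which \cite{Lan} relies, treats the case where crossings are negligible, which here corresponds to nearly orthogonal projections. In our examples many of the projections have a common fixed vector. The main work is to bound how many of them can overlap.

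\section{Non-optimal expanders from approximate unitary designs}

\subsection{Main technical results}

The first lemma controls all representations at once, for measures that prescribe some columns of a unitary.

\begin{lemma}\label{lem:coset}
Let $X\subset[n]$ be non-empty, let $\tau_1,\ldots,\tau_M:X\to[n]$ be injections, and define a matrix $A$ by $A_{yx}=|\{i:\tau_i(x)=y\}|$. Let $\mu$ be the average over $i\in[M]$ of the uniform measures on the sets
\[ \mathcal C_i=\{U\in U(n): Ue_x=e_{\tau_i(x)}\text{ for all }x\in X\}. \]
Then $\|\E_\mu\pi(U)\|_\infty\leq\sqrt2\,\|A\|_\infty/M$ for every non-trivial irreducible unitary representation $\pi$ of $U(n)$.
\end{lemma}

\begin{proof}
Let $F=\mathrm{span}\{e_x:x\in X\}$ and let $K\simeq U(F^\perp)$ be the subgroup fixing $F$ pointwise. Then $\mathcal C_i=T_iK$ for a permutation matrix $T_i$. The Haar average of $\pi$ over $K$ is the orthogonal projection onto the $K$-fixed vectors. So it suffices to prove that
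\begin{equation}\label{eq:coset}
\Big|\sum_{i=1}^M\pi(T_i)v\Big|\leq\sqrt2\,\|A\|_\infty|v|
\end{equation}
for every $K$-fixed $v$ in the representation space $V_\pi$.

Take a real Hilbert--Schmidt orthonormal basis $(G_a)$ of the anti-Hermitian matrices, and set
\[ \nabla v=\sum_aG_a\otimes\mathrm d\pi(G_a)v\in\mathcal M_n(\C)\otimes V_\pi\simeq\C^n\otimes\C^n\otimes V_\pi . \]
This does not depend on the basis. Using the basis $(UG_aU^*)$, we get
\[ \nabla\pi(U)=\big(U\otimes\overline U\otimes\pi(U)\big)\nabla . \]
By Schur's lemma $\nabla^*\nabla$ is a scalar. It is non-zero because $\pi$ is non-trivial and $U(n)$ is connected. We rescale $\nabla$ to be an isometry.

If $v$ is $K$-fixed, then $\mathrm d\pi(G)v=0$ whenever $G$ is supported on $F^\perp$. Choosing a basis adapted to this subalgebra, we can write $\nabla v=w_1+w_2$ with orthogonal vectors
\[ w_1\in F\otimes\C^n\otimes V_\pi,\qquad w_2\in F^\perp\otimes F\otimes V_\pi . \]
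For any unitaries $B_i$, the operator $\sum_iT_i|_F\otimes B_i$ has $(y,x)$ block of norm at most $A_{yx}$. Its norm is therefore at most $\|A\|_\infty$. Apply this to the first tensor factor for $w_1$ and to the second for $w_2$:
\[ \Big|\sum_i\pi(T_i)v\Big|=\Big|\sum_i\big(T_i\otimes T_i\otimes\pi(T_i)\big)(w_1+w_2)\Big|\leq\|A\|_\infty(|w_1|+|w_2|). \]
Since $|w_1|^2+|w_2|^2=|v|^2$, this proves \eqref{eq:coset}.
\end{proof}

Let $\mathcal B(m,r)$ be the set of subsets of $[m]$ of size at most $r$. Write $x\oplus i$ for the symmetric difference of $x$ and $\{i\}$. Join $x$ to $x\oplus i$ by an edge labelled $i$ whenever both lie in $\mathcal B(m,r)$. Let $\beta(m,r)$ be the spectral radius of this connected bipartite graph.

\begin{lemma}\label{lem:ball}
For $m,r\geq1$, we have $\frac12\min(m,\sqrt{rm})\leq\beta(m,r)\leq2\sqrt{rm}$. Moreover, $\beta(m,r)=m$ if $m\leq r$, and
\[ \beta(m,r)\geq2\Big(1-\frac2{\sqrt r}\Big)\sqrt{r(m-r)}\quad\text{if }m\geq r . \]
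\end{lemma}

\begin{proof}
If $m\leq r$, the graph is the $m$-regular hypercube. In general, the Perron vector depends only on the size of a subset. So $\beta(m,r)$ is the norm of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j(m-j+1)}$, $1\leq j\leq\min(m,r)$.

These entries are at most $\sqrt{rm}$, which gives the upper bound. The entry with $j=\min(r,\lceil m/2\rceil)$ gives the first lower bound. For the last one, test on the vector equal to $1$ on the coordinates $r-l,\ldots,r$ and $0$ elsewhere, with $l=\lceil\sqrt r\rceil$. This yields
\[ \beta(m,r)\geq\frac{2l}{l+1}\sqrt{(r-l+1)(m-r)}\geq2\Big(1-\frac1{\sqrt r}\Big)^2\sqrt{r(m-r)}. \qedhere \]
\end{proof}

Our second construction uses unitaries that share random columns. The next lemma handles this dependence.

\begin{lemma}\label{lem:read}
Let $\xi_1,\ldots,\xi_q$ be independent, and let $S_1,\ldots,S_M\subset[q]$ be such that each index lies in at most two of them. Let $Z_i\in\mathcal M_N(\C)$ be a function of $(\xi_a)_{a\in S_i}$ with $\|Z_i\|_\infty\leq1$. Then
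\[ \E\Big\|\sum_{i=1}^M(Z_i-\E Z_i)\Big\|_\infty\leq2\sqrt{M\log(2N)} . \]
\end{lemma}

\begin{proof}
Replace each $Z_i$ by $\left(\begin{smallmatrix}0&Z_i\\Z_i^*&0\end{smallmatrix}\right)$, so that the norm of the sum becomes its top eigenvalue. Let $v\in\C^{2N}$ be a corresponding unit eigenvector, chosen measurably. With $H$ the von Neumann entropy, set
\[ \sigma_S=\E\big(vv^*\mid(\xi_a)_{a\in S}\big),\qquad\chi(S)=\E D(\sigma_S\|\sigma_\emptyset)=H(\sigma_\emptyset)-\E H(\sigma_S). \]
For $a\notin S$, we have $\chi(S\cup\{a\})-\chi(S)=\E D(\sigma_{S\cup\{a\}}\|\sigma_S)\geq0$. Suppose $S\subset S'$ and $a\notin S'$. By independence, the pair $(\sigma_{S\cup\{a\}},\sigma_S)$ is the average of $(\sigma_{S'\cup\{a\}},\sigma_{S'})$ over the variables in $S'\setminus S$. Joint convexity thus shows that the increment is non-decreasing in $S$. Adding the elements of each $S_i$ in increasing order, we obtain
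\[ \sum_i\chi(S_i)\leq\sum_i\sum_{a\in S_i}\big(\chi([a])-\chi([a-1])\big)\leq2\chi([q])\leq2\log(2N). \]
By the Pinsker and Cauchy--Schwarz inequalities, the expectation in the statement is
\[ \sum_i\E\tr\big(Z_i(\sigma_{S_i}-\sigma_\emptyset)\big)\leq\sum_i\sqrt{2\chi(S_i)}\leq2\sqrt{M\log(2N)}. \qedhere \]
\end{proof}

\subsection{Implication concerning the order \texorpdfstring{$1/\sqrt d$}{1/sqrt(d)}}

\begin{theorem}\label{th:ball}
Let $0<\eps<1$ and suppose that
\[ r:=\Big\lfloor\frac{\log(n/2)}{2\log(5/\eps)}\Big\rfloor\geq1 . \]
There is a measure $\mu$ on $U(n)$ that is an $\eps$-approximate $t$-design for every $t$ and has the following property. For all $k,d\geq1$ and all $U_1,\ldots,U_d\in\mathrm{supp}(\mu)$,
\[ \Delta_k\geq\frac{\beta(d,r)}d\geq\frac12\min\Big(1,\sqrt{\frac rd}\Big). \]
In particular, $\Delta_k=1$ if $d\leq r$, and $\Delta_k\geq(2-o(1))\sqrt{r/d}$ if $1\ll r\ll d$.
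\end{theorem}

\begin{proof}
Let $M=\lceil8r/\eps^2\rceil\leq9r/\eps^2$ and $\mathcal B=\mathcal B(M,r)$. Then
\[ 2|\mathcal B|\leq2(eM/r)^r\leq2(5/\eps)^{2r}\leq n, \]
so we may regard $\mathcal B\times\{1,2\}$ as a subset of $[n]$. Let $\mathcal X$ be the set of $x\in\mathcal B$ whose size has the parity of $r-1$. For such $x$, every $x\oplus i$ belongs to $\mathcal B$.

Take $\mu$ as in Lemma \ref{lem:coset}, with $X=\mathcal X\times\{1,2\}$ and $\tau_i(x,c)=(x\oplus i,c)$. Apart from zero rows, $A$ is a direct sum of two copies of the biadjacency matrix of $\mathcal B$. So $\|A\|_\infty=\beta(M,r)\leq2\sqrt{rM}$. The error of $\mu$ is therefore at most $\sqrt{8r/M}\leq\eps$, at every order.

Now let $U_s\in\mathcal C_{i_s}$ for $s\in[d]$, with repetitions allowed. The matrices
\[ D_x=\frac1{\sqrt2}\big(e_{x,1}e_{x,1}^*-e_{x,2}e_{x,2}^*\big),\qquad x\in\mathcal B, \]
are orthonormal and traceless. For $x\in\mathcal X$ they satisfy
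\[ \big(\Phi^{(1)}-\Pi^{(1)}\big)(D_x)=\frac1d\sum_{s=1}^dD_{x\oplus i_s}. \]
Let $\mathcal G$ be the bipartite multigraph on $\mathcal B$ with an edge labelled $s$ between $x$ and $x\oplus i_s$, for each $x\in\mathcal X$ and $s\in[d]$. The last display shows that $d\Delta_1$ is at least the spectral radius of $\mathcal G$.

Send $z\in\mathcal B(d,r)$ to the set of indices that occur an odd number of times in $(i_s)_{s\in z}$. This map preserves the parity of the size and does not increase the size. Hence it sends each edge of $\mathcal B(d,r)$ to an edge of $\mathcal G$ with the same label. A walk from $\emptyset$ is determined by its labels, so closed walks from $\emptyset$ in $\mathcal B(d,r)$ inject into closed walks from $\emptyset$ in $\mathcal G$. Comparing their growth rates gives $d\Delta_1\geq\beta(d,r)$. We conclude with $\Delta_k\geq\Delta_1$ and Lemma \ref{lem:ball}.
\end{proof}

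\subsection{Implication concerning the constant \texorpdfstring{$2$}{2}}

A ball of radius $2$ is enough to spoil the constant $2$. Planting it as above takes about $M^2$ dimensions, which limits the accuracy to about $n^{-1/4}$. We reach $n^{-1/2+o(1)}$ by letting the vectors of its outer layer be linearly dependent.

\begin{theorem}\label{th:sqrt}
Fix $t\geq1$. For all large $n$, there is a measure $\mu$ supported on at most $n/\log n$ unitaries that is a $(C\sqrt t\,\log n/\sqrt n)$-approximate $t$-design, with $C$ an absolute constant, and has the following property. If $d\to\infty$ and $d=n^{o(1)}$, then, uniformly in $k\geq1$ and $U_1,\ldots,U_d\in\mathrm{supp}(\mu)$,
\[ \Delta_k\geq\frac{\sqrt{2+\sqrt5}-o(1)}{\sqrt d}. \]
\end{theorem}

\begin{proof}
\emph{Construction.} Let $M=\lfloor n/\log n\rfloor$. For $i\in[M]$ and $j\in[n]\setminus\{i\}$, let $\xi_{ij}$ be uniform on the unit sphere of $\C^n$. Take these vectors independent, except that $\xi_{ij}=\xi_{ji}$ when $i,j\in[M]$. Put $\xi_{ii}=e_n$.

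For each $i$, apply the Gram--Schmidt process to $\xi_{ii}$ followed by the other $\xi_{ij}$ in increasing order of $j$. Let $V_i$ be the unitary whose $j$-th column is the vector obtained from $\xi_{ij}$. By invariance, $V_i$ is uniform on $\{U:Ue_i=e_n\}$.

Apply Lemma \ref{lem:coset} with $X=\{n\}$ and $\tau_i(n)=i$, so that $\|A\|_\infty=\sqrt M$, and take adjoints. This gives
\[ \Big\|\frac1M\sum_i\E\rho_t(V_i)-P^{(t)}\Big\|_\infty\leq\sqrt{\frac2M}. \]
Each independent vector is used by at most two of the $V_i$. By Lemma \ref{lem:read} and Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:design}
\Big\|\frac1M\sum_i\rho_t(V_i)-P^{(t)}\Big\|_\infty\leq\sqrt{\frac2M}+4\sqrt{\frac{\log(2n^{2t})}M}\leq\frac{C\sqrt t\,\log n}{\sqrt n}.
\end{equation}

For distinct $i,j\in[M]$, let $P$ be the projection onto the vectors preceding $\xi_{ij}$ in the $i$-th process. It is independent of $\xi_{ij}$ and has rank $m\leq M$. For $q=\lceil\log n\rceil$ and $n$ large, the moments of the beta distribution give
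\[ \E|P\xi_{ij}|^{2q}=\prod_{l=0}^{q-1}\frac{m+l}{n+l}\leq\Big(\frac2{\log n}\Big)^q . \]
So $\P(|P\xi_{ij}|>(\log n)^{-1/4})\leq(2/\sqrt{\log n})^q=o(n^{-2})$. Also $|V_ie_j-\xi_{ij}|\leq2|P\xi_{ij}|$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:columns}
|V_ie_j-\xi_{ij}|\leq\eta:=2(\log n)^{-1/4}\quad\text{for all }i,j\in[M].
\end{equation}
Fix an outcome satisfying \eqref{eq:design} and \eqref{eq:columns}, and let $\mu=\frac1M\sum_i\delta_{V_i}$.

\emph{Reduction to counting walks.} Let $U_s=V_{i_s}$ for $s\in[d]$, with $d\geq3$. Form a graph $\Gamma$ by attaching disjoint infinite trees to the outer layer of $\mathcal B(d,2)$, so that each vertex has exactly one edge with each label $s\in[d]$. The level of a vertex is its distance to $\emptyset$. Assign unit vectors to the first three levels by
\[ v_\emptyset=e_n,\qquad v_{\{s\}}=e_{i_s},\qquad v_{\{s,s'\}}=\xi_{i_si_{s'}} . \]
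By \eqref{eq:columns}, if an edge labelled $s$ joins a vertex $x$ of odd level to a vertex $y$ of even level, then $|U_sv_x-v_y|\leq\eta$. Extend the assignment along the trees by requiring $U_sv_x=v_y$ on their edges.

Fix $\ell\geq1$, and let $N_\ell$ be the number of closed walks of length $2\ell$ from $\emptyset$ in $\Gamma$. If such a walk has labels $s_1,\ldots,s_{2\ell}$, then $w=U_{s_{2\ell}}U^*_{s_{2\ell-1}}\cdots U_{s_2}U^*_{s_1}$ satisfies $|we_n-e_n|\leq2\ell\eta$. Write $\Phi=\Phi^{(1)}$, $\Pi=\Pi^{(1)}$ and $\sigma=e_ne_n^*$. We have
\[ (\Phi\Phi^*)^\ell=\Pi+\big((\Phi-\Pi)(\Phi-\Pi)^*\big)^\ell . \]
For $n$ large, it follows that
\begin{equation}\label{eq:walks}
\frac1n+\Delta_1^{2\ell}\geq\tr\big(\sigma\,(\Phi\Phi^*)^\ell(\sigma)\big)=\frac1{d^{2\ell}}\sum_{s_1,\ldots,s_{2\ell}}|\langle e_n,we_n\rangle|^2\geq(1-2\ell\eta)^2\frac{N_\ell}{d^{2\ell}} .
\end{equation}

\emph{Counting walks.} A vertex of level $j$ has $c_j$ neighbours at level $j-1$ and $d-c_j$ at level $j+1$. Here $c_0=0$, $c_2=2$, and $c_j=1$ otherwise. On functions of the level, the adjacency operator is therefore tridiagonal, with off-diagonal entries $\sqrt{c_j(d-c_{j-1})}$. As $d\to\infty$, we get $N_\ell/d^\ell\to(J^{2\ell})_{00}$, where $J$ is the symmetric tridiagonal operator with zero diagonal and off-diagonal entries $1,\sqrt2,1,1,\ldots$

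Let $\gamma=((\sqrt5-1)/2)^{1/2}<1$ and $\kappa=\gamma+1/\gamma$. Then $\kappa^2=2+\sqrt5=1+2\kappa\gamma$. The square-summable sequence
\[ u_0=1,\qquad u_1=\kappa,\qquad u_j=\sqrt2\,\kappa\gamma^{j-1}\quad(j\geq2) \]
thus satisfies $Ju=\kappa u$. Consequently $(J^{2\ell})_{00}\geq\kappa^{2\ell}/|u|^2$.

Multiply \eqref{eq:walks} by $d^\ell$ and use $d^\ell/n\to0$. This gives $\liminf\sqrt d\,\Delta_1\geq\kappa|u|^{-1/\ell}$, uniformly in the choice of the $U_s$. Letting $\ell\to\infty$ completes the proof.
\end{proof}

\section{Expanders from arbitrary approximate \texorpdfstring{$2k$}{2k}-designs}

\subsection{Main technical results}

Let $W\in U(N)$ be a random unitary such that
\begin{equation}\label{eq:mix}
\Big\|\E(WAW^*)-\frac{\tr A}NI\Big\|_2\leq\eps\|A\|_2\quad\text{for all }A\in\mathcal M_N(\C).
\end{equation}
Taking the adjoint map shows that $W^*$ also satisfies \eqref{eq:mix}. Let $W_1,\ldots,W_d$ be independent copies of $W$, and set
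\[ Y=\sum_{s=1}^d(W_s-\E W). \]

Let $\mathcal H$ be the Hilbert space of $\C^N$-valued functions $\psi$ of $(W_1,\ldots,W_d)$, with $\|\psi\|^2=\E|\psi|^2$. We also write $\|\cdot\|$ for the operator norm on $\mathcal H$. Random matrices act on $\mathcal H$ by multiplication. Let $\E_s$ denote integration over $W_s$ alone, and $\E_S=\prod_{s\in S}\E_s$. The operators
\[ Q_s=W_s\E_sW_s^*\qquad\text{and}\qquad Q_s'=W_s^*\E_sW_s \]
are orthogonal projections. Let $\Lambda_p$ be the maximum of $\|\sum_{s\in T}Q_s\|$ and $\|\sum_{s\in T}Q'_s\|$ over all $T\subset[d]$ with $|T|\leq p$.

\begin{lemma}\label{lem:moment}
For every integer $p\geq1$, we have $\E\tr(Y^*Y)^p\leq N\big(2\sqrt{d\Lambda_p}+2p\big)^{2p}$.
\end{lemma}

\begin{proof}
Put $\E_s^\perp=I-\E_s$. Each $\psi$ is the orthogonal sum of its components $\psi_T=\prod_{s\in T}\E_s^\perp\prod_{s\notin T}\E_s\,\psi$. Let $\mathcal H_j$ be the subspace where $\psi_T=0$ for $|T|>j$. Since $W_s$ commutes with $\E_{s'}$ for $s'\neq s$, both $Y$ and $Y^*$ map $\mathcal H_j$ into $\mathcal H_{j+1}$.

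Because $\E_s(W_s-\E W)\E_s=0$, we can write $Y=Y_-+Y_++Y_0$, with
\[ Y_-=\sum_s\E_sW_s\E_s^\perp,\qquad Y_+=\sum_s\E_s^\perp W_s\E_s,\qquad Y_0=\sum_s\E_s^\perp(W_s-\E W)\E_s^\perp . \]
Let $\psi,\psi'\in\mathcal H_p$. We have $(Y_-\psi)_T=\sum_{s\notin T}\E_sW_s\psi_{T\cup\{s\}}$. By Cauchy--Schwarz,
\[ \|Y_-\psi\|^2\leq d\sum_T\sum_{s\in T}\|\E_sW_s\psi_T\|^2=d\sum_T\Big\langle\psi_T,\sum_{s\in T}Q'_s\psi_T\Big\rangle\leq d\Lambda_p\|\psi\|^2 . \]
The same holds for $Y_+^*$, with $Q_s$ in place of $Q_s'$. Finally, $\sum_s\|\E_s^\perp\psi\|^2\leq p\|\psi\|^2$, so $|\langle\psi',Y_0\psi\rangle|\leq2p\|\psi'\|\|\psi\|$. The compression of $Y$ to $\mathcal H_p$ thus has norm at most $2\sqrt{d\Lambda_p}+2p$.

Now $\E\tr(Y^*Y)^p=\sum_{a=1}^N\|\cdots YY^*Ye_a\|^2$, with $p$ alternating factors and $e_a$ viewed as a constant function. All intermediate vectors lie in $\mathcal H_p$, and the claim follows.
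\end{proof}

To bound $\Lambda_p$, we follow how mixed a vector becomes when some of the variables are averaged out. For $S\subset[d]$, define
\[ g_S(\psi)=\sqrt N\;\E\big\|\E_S(\psi\psi^*)\big\|_2,\qquad\text{and put}\quad\eps'=\eps+\frac1N . \]
Then $g_\emptyset(\psi)=\sqrt N\|\psi\|^2$. Since $\tr A\leq\sqrt N\|A\|_2$ for $A\geq0$, we always have $g_S(\psi)\geq\|\psi\|^2$.

\begin{lemma}\label{lem:step}
For $\psi\in\mathcal H$, $S\subset[d]$ and $s\notin S$,
\begin{align}
g_S(Q_s\psi)&\leq g_S(\psi),\label{eq:g1}\\
g_{S\cup\{s\}}(Q_s\psi)&\leq\eps\,g_S(\psi)+\|Q_s\psi\|^2.\label{eq:g2}
\end{align}
If moreover $s'\notin S\cup\{s\}$, then
\begin{equation}\label{eq:g3}
\|Q_{s'}Q_s\psi\|^2\leq\eps\,g_S(\psi)+\eps'\|Q_s\psi\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $Q_s\psi=W_s\phi$, where $\phi=\E_sW_s^*\psi$ does not depend on $W_s$. Covariance matrices are positive semidefinite, so $\phi\phi^*\leq\E_s(W_s^*\psi\psi^*W_s)$. Hence
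\[ 0\leq\E_S(\phi\phi^*)\leq\E_s\big(W_s^*\,\E_S(\psi\psi^*)\,W_s\big). \]
The norm $\|\cdot\|_2$ is convex, unitarily invariant, and monotone on positive matrices. Therefore $g_S(W_s\phi)=g_S(\phi)\leq g_S(\psi)$, which is \eqref{eq:g1}.

With $A=\E_S(\phi\phi^*)$, assumption \eqref{eq:mix} gives $\sqrt N\|\E_s(W_sAW_s^*)\|_2\leq\eps\sqrt N\|A\|_2+\tr A$. Taking expectations proves \eqref{eq:g2}.

For \eqref{eq:g3}, freeze the variables outside $S\cup\{s,s'\}$. Write $\phi_V$ for $\phi$ evaluated at $W_{s'}=V$, and let $C_{V,V'}=\E_S(\phi_V\phi_{V'}^*)$. With $V,V',W$ independent and identically distributed, the conditional expectation of $|Q_{s'}Q_s\psi|^2$ is
\begin{align*}
\E_S\E_W\big|\E_V(V^*W\phi_V)\big|^2&=\E_{V,V'}\tr\big(\E_W(W^*V'V^*W)\,C_{V,V'}\big)\\
&\leq\eps\sqrt N\,\E_{V,V'}\|C_{V,V'}\|_2+\frac1N\E_{V,V'}\big(|\tr(V'V^*)|\,|\tr C_{V,V'}|\big).
\end{align*}
Here we applied \eqref{eq:mix} to $W^*$ and used $\|V'V^*\|_2=\sqrt N$.

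We have $C_{V,V'}=y_Vy_{V'}^*$, where $y_V$ maps a scalar square-integrable function $f$ of the variables in $S$ to $\E_S(f\phi_V)$. Cauchy--Schwarz gives
\[ \|C_{V,V'}\|_2^2=\tr(y_V^*y_V\,y_{V'}^*y_{V'})\leq\|C_{V,V}\|_2\|C_{V',V'}\|_2,\qquad|\tr C_{V,V'}|^2\leq\tr C_{V,V}\,\tr C_{V',V'} . \]
Also, by \eqref{eq:mix},
\[ \E|\tr(V'V^*)|^2=\big\|\E(W\otimes\overline W)\big\|_2^2\leq1+N^2\eps^2\leq(N\eps')^2 . \]
Using Cauchy--Schwarz in $(V,V')$, the conditional expectation is thus at most
\[ \eps\sqrt N\,\E_V\|C_{V,V}\|_2+\eps'\,\E_V\tr C_{V,V}. \]
Its average over the frozen variables is $\eps g_S(\phi)+\eps'\|\phi\|^2$, and \eqref{eq:g3} follows.
\end{proof}

By a word we mean a finite product of the $Q_s$, in which letters may repeat.

\begin{lemma}\label{lem:words}
Suppose $\eps'\leq1/3$, and let $r\geq1$ be an integer with $\sqrt N\eps^r\leq1$. Let $a_m$ be the supremum of $\|w\|^2$ over words $w$ with at least $m$ distinct letters. Then
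\[ a_{r+1}\leq\sqrt N\eps^r+3\eps'\qquad\text{and}\qquad a_{r+2j}\leq3(3\eps')^j\quad\text{for all }j\geq0 . \]
\end{lemma}

\begin{proof}
Let $b_m$ be the supremum of $g_S(w\psi)$ over $\|\psi\|\leq1$, sets $S$ of size $m$, and words $w$ containing $Q_s$ for every $s\in S$. Empty suprema are $0$. Then $b_0\leq\sqrt N$ and $a_m\leq\min(1,b_m)$.

Given such $S$ and $w$ with $m\geq1$, write $w=w''Q_sw'$, where $s\in S$ and $w''$ has no letter indexed by $S$. Then $w'$ contains all letters indexed by $S\setminus\{s\}$. Applying \eqref{eq:g1} to the letters of $w''$, and then \eqref{eq:g2}, we get
\begin{equation}\label{eq:recb}
b_m\leq\eps b_{m-1}+a_m .
\end{equation}
Since $Q_s^2=Q_s$, a word with at least $m\geq2$ distinct letters can be written as $Q_{s'}Q_sw'$ with $s\neq s'$. The word $w'$ has at least $m-2$ distinct letters other than these two, and $Q_sw'$ has at least $m-1$ distinct letters. So \eqref{eq:g3} gives
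\begin{equation}\label{eq:reca}
a_m\leq\eps b_{m-2}+\eps'a_{m-1}.
\end{equation}

From \eqref{eq:recb} and $a_m\leq1$, we get $b_m\leq\sqrt N\eps^m+2$. Inserting this in \eqref{eq:reca} with $m=r+1$ proves the first claim. It also shows that $b_r,b_{r+1}\leq3$. Finally, \eqref{eq:recb}, \eqref{eq:reca} and $a_{m-1}\leq b_{m-1}$ give $b_m\leq3\eps'\max(b_{m-1},b_{m-2})$. By induction, $\max(b_{r+2j},b_{r+2j+1})\leq3(3\eps')^j$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $Q_1,\ldots,Q_q$ be orthogonal projections and let $m\geq1$. If every word in them with more than $m$ distinct letters has norm at most $\theta$, then
\[ \Big\|\sum_{s=1}^qQ_s\Big\|\leq m+\theta(m+1)\binom q{m+1}. \]
\end{lemma}

\begin{proof}
We may assume $q>m$. Put $\Sigma=\sum_sQ_s$ and $h=(m+1)\binom q{m+1}=(q-m)\binom qm$. Read a sequence of letters from the left, and close a block as soon as it contains $m+1$ distinct letters. This cuts the sequence into blocks, followed by a remainder with at most $m$ distinct letters.

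There are at most $hm^\ell$ blocks of length $\ell+1$, each of norm at most $\theta$. There are at most $\binom qmm^\ell$ remainders of length $\ell$. For $0<z<1/m$, expanding the powers of $\Sigma$ therefore gives
\[ \sum_{\ell\geq0}z^\ell\|\Sigma^\ell\|\leq\frac{\binom qm}{1-mz}\sum_{j\geq0}\Big(\frac{\theta hz}{1-mz}\Big)^j . \]
This is finite when $1/z>m+\theta h$. As $\|\Sigma^\ell\|=\|\Sigma\|^\ell$, the claim follows.
\end{proof}

These four lemmas combine into the following moment bound.

\begin{theorem}\label{th:upper}
Fix a real number $k\geq1/2$. Let $d\gg(\log n)^2$, and consider one of the following cases:
\begin{itemize}
\item[(i)] $\eps\leq n^{-\alpha}$ for a fixed $\alpha>0$, and $R=1+\lfloor k/\alpha\rfloor$;
\item[(ii)] $\eps\to0$, $\eps=n^{-o(1)}$, and $R=k\log n/\log(1/\eps)$.
\end{itemize}
There are integers $p\gg\log n$ such that, uniformly over $n\leq N\leq n^{2k}$ and over $W\in U(N)$ satisfying \eqref{eq:mix},
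\[ \E\tr(Y^*Y)^p\leq N\big((2+o(1))\sqrt{Rd}\big)^{2p}. \]
\end{theorem}

\begin{proof}
Let $L=\log(1/\eps)$, with $L=\infty$ if $\eps=0$. Take
\[ p=\lfloor\omega\log n\rfloor,\qquad\omega=\min\Big(\log n,\;L,\;\big(d/(\log n)^2\big)^{1/4}\Big)\to\infty . \]
Then $p=o(\sqrt d)$. By Lemma \ref{lem:moment}, it suffices to show that $\Lambda_p\leq(1+o(1))R$. Lemma \ref{lem:words} applies to the $Q_s'$ as well as the $Q_s$, because $W^*$ satisfies \eqref{eq:mix}.

In case (i), take $r=R$. Then $\sqrt N\eps^r\leq n^{k-\alpha R}$, and $k-\alpha R<0$. For $n$ large, Lemma \ref{lem:words} shows that words with more than $R$ distinct letters have norm at most $n^{-c}$, with $c=c(k,\alpha)>0$. Since $p\leq(\log n)^2$, Lemma \ref{lem:sum} gives
\[ \Lambda_p\leq R+n^{-c}p^{R+1}=R+o(1). \]

In case (ii), both $R$ and $L$ tend to infinity, and $\eps'\leq2\eps$ for $n$ large. Take $r=\lceil R\rceil$, so that $\sqrt N\eps^r\leq1$. Let $j=\lceil R/\sqrt L\rceil$ and $m=r+2j-1=(1+o(1))R$. Words with more than $m$ distinct letters have norm at most
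\[ \theta=\sqrt3\,(6\eps)^{j/2}\leq\exp\big(-(1/2-o(1))R\sqrt L\big). \]
On the other hand, $p\leq L\log n\leq2L^2R$, so
\[ (m+1)\binom p{m+1}\leq\Big(\frac{2ep}{m+1}\Big)^{m+1}\leq(4eL^2)^{m+1}=\exp\big(O(R\log L)\big). \]
The product of these two bounds tends to $0$. Lemma \ref{lem:sum} then gives $\Lambda_p\leq m+o(1)=(1+o(1))R$.
\end{proof}

The constant $2$ in case (ii) cannot be lowered. Take $k=1/2$, $N=n$, and $W$ distributed according to the measure of Theorem \ref{th:ball}. Lemma \ref{lem:coset} gives both \eqref{eq:mix} and $\|\E W\|_\infty\leq\eps$. The proof of Theorem \ref{th:ball}, with $e_{x,1}$ in place of $D_x$, gives $\|\sum_sW_s\|_\infty\geq\beta(d,r)$, where $r=(1+o(1))R$. For $(\log n)^2\ll d\leq\eps^{-2}$, we therefore have $\|Y\|_\infty\geq(2-o(1))\sqrt{Rd}$.

\subsection{Implication concerning random mixtures of tensor power unitaries}

\begin{corollary}\label{cor:upper}
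Fix an integer $k\geq1$ and let $d\gg(\log n)^2$. Let $U_1,\ldots,U_d$ be sampled independently from an $\eps$-approximate $2k$-design $\mu$ on $U(n)$. With $\eps$ and $R$ as in case (i) or case (ii) of Theorem \ref{th:upper},
\[ \P\Big(\Delta_k\leq\eps+(2+o(1))\sqrt{\frac Rd}\Big)\geq1-\frac1{n^k}, \]
uniformly in $\mu$. In particular, if $\eps\leq n^{-\alpha}$ for a fixed $\alpha>k$ and $\eps\sqrt d\to0$, then $\Phi^{(k)}$ is with high probability an optimal expander.
\end{corollary}

\begin{proof}
Let $\pi$ be a non-trivial irreducible component of $\rho_k$, of dimension $N\leq n^{2k}$. It is trivial on scalars, hence non-trivial on $SU(n)$, and so $N\geq n$. The representation $\pi\otimes\overline\pi$ is contained in $\rho_{2k}$. By Schur's lemma, its Haar average is the map $A\mapsto(\tr A)I/N$. Thus $W=\pi(U)$ satisfies \eqref{eq:mix}.

Let $Z=\sum_s(\rho_k(U_s)-P^{(k)}_\mu)$, which vanishes on the trivial components. Summing Theorem \ref{th:upper} over the other components gives
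\[ \E\|Z\|_\infty^{2p}\leq n^{2k}B^{2p},\qquad B=(2+o(1))\sqrt{Rd}. \]
By Markov's inequality, $\|Z\|_\infty\leq n^{3k/(2p)}B=(1+o(1))B$ with probability at least $1-n^{-k}$. We conclude with $\Delta_k\leq\eps+\|Z\|_\infty/d$. For the last statement, note that $R=1$ when $\alpha>k$.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix an integer $k\geq1$, and let $\eps>0$ and $d$ satisfy $(\log n)^2\ll d\leq\eps^{-2}$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $C<\infty$ such that, for every sequence of $\eps$-approximate $2k$-designs on $U(n)$, $d$ independent samples satisfy $\P(\Delta_k\leq C/\sqrt d)\to1$.
\item[(b)] There is $\alpha>0$ such that $\eps\leq n^{-\alpha}$ for all large $n$.
\end{itemize}
This remains true if (a) is only required of measures that are $\eps$-approximate designs of every order.
\end{corollary}

\begin{proof}
Since $\eps\leq1/\sqrt d$, Corollary \ref{cor:upper} shows that (b) implies (a). If (b) fails, then the integer $r$ of Theorem \ref{th:ball} tends to infinity along a subsequence. Along it, the measures of that theorem give $\sqrt d\,\Delta_k\geq\frac12\min(\sqrt d,\sqrt r)\to\infty$.
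\end{proof}

\section{Summary and perspectives}

The accuracy required in \cite{Lan} can be relaxed, but in the range of Corollary \ref{cor:iff} it must remain an inverse power of the dimension, whatever the order of the design.

This has a consequence for random circuits. By \cite[Theorem 1.3]{BH}, brickwork circuits of depth $\ell\geq2$ on $m$ qubits are $e^{-c\ell}$-approximate designs of every order, with $c>0$ absolute. For $d\gg m^2$ and $1\ll\ell\ll m$, Corollary \ref{cor:upper} gives with high probability
\[ \Delta_k\leq e^{-c\ell}+O\Big(\sqrt{\frac{km}{\ell d}}\Big). \]
Theorem \ref{th:ball} shows that this bound on the spectral gap cannot, by itself, remove the factor $\sqrt{m/\ell}$. Shallow circuits may well do better, but a proof would have to use more of their structure.

Two gaps remain. The critical exponent of accuracy for the constant $2$ is only located in $[1/2,k]$, and for subpolynomial accuracy our leading constants differ by a factor $\sqrt{2k}$. Both have the same origin: our examples plant a structure in $\C^n$, whereas the upper bound allows for one that fills $(\C^n)^{\otimes2k}$. We do not know whether tensor powers of unitaries can use this extra room. Finally, our lower bounds make no claim about exact designs, or about approximation in diamond norm or in relative error.

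\begin{thebibliography}{99}
\bibitem{BH} T.~Baer and J.~Haah. Random unitary circuits with constant spectral gap. arXiv:2607.20919, 2026.
\bibitem{BBvH} A.~S.~Bandeira, M.~T.~Boedihardjo and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{BKNPW} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. \emph{Int. Math. Res. Not.}, 2011.
\bibitem{BvH} T.~Brailovskaya and R.~van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{FT} J.~Friedman and J.-P.~Tillich. Generalized Alon--Boppana theorems and error-correcting codes. \emph{SIAM J. Discrete Math.} 19, 2005.
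\bibitem{Fuk} M.~Fukuda. Concentration of quantum channels with random Kraus operators via matrix Bernstein inequality. arXiv:2409.06862, 2024.
\bibitem{GLSS} D.~Gavinsky, S.~Lovett, M.~Saks and S.~Srinivasan. A tail bound for read-$k$ families of functions. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{Has} M.~B.~Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 2007.
\bibitem{HH} M.~B.~Hastings and A.~W.~Harrow. Classical and quantum tensor product expanders. \emph{Quantum Inf. Comput.} 9, 2009.
\bibitem{Kah} N.~Kahale. Eigenvalues and expansion of regular graphs. \emph{J. ACM} 42, 1995.
\bibitem{Lan} C.~Lancien. Optimal quantum (tensor product) expanders from unitary designs. arXiv:2409.17971, version of November 2025.
\bibitem{LMR} S.~Lovett, C.~Moore and A.~Russell. Group representations that resist random sampling. arXiv:1405.3636, 2014.
\bibitem{Tro} J.~A.~Tropp. Second-order matrix concentration inequalities. arXiv:1504.05919, 2015.
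\bibitem{Wat} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
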